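\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\real}{\mathbb{R}}
\newcommand{\En}{\operatorname{E}}
\newcommand{\BB}{\operatorname{BB}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\thesection}{\Roman{section}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{The Price of Stability by Design: Energy-Based Models Need Busy-Beaver Size in the Worst Case from Dimension Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Port-Hamiltonian energy-based models (EBMs) are stable by design, and hybrid architectures were proposed so that this stability would cost no expressivity. We determine what it costs in size. The targets are the smooth, globally exponentially stable vector fields on $\real^d$ with $C^k$ norm at most one on a cube, with no uniform bound on their decay constants. They are to be approximated uniformly on the cube within $\eps$. One softmax hidden layer always suffices, and in the plane $O(\eps^{-8})$ units are enough. For every $d\geq5$, however, the worst-case size of the energy network lies between $\BB(c\,\eps^{-d/k})$ and $\BB(C\eps^{-d/k})$, where $\BB$ is the busy beaver function. Universal approximation therefore holds with no computable rate. The lower bound allows any depth, arbitrary real weights, the standard activations, and a continuous dissipative matrix field free of charge. It also holds for the description length in every computable family of predictors whose trajectories settle by design, with or without latent states. Absorbing invariance alone costs only polynomial size. Dimensions three and four remain open.
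\end{abstract}

\section{INTRODUCTION}
\emph{Energy-based models} (EBMs) are neural networks whose state descends a learned energy. They go back to \citet{CG83} and \citet{Ho84}, and their modern versions admit a wide range of activations~\citep{KH21}. \citet{BL26} brought them to system identification. They observed that fully recurrent EBMs trade expressivity against stability, and proposed a hybrid architecture $\dot x=-Q(x)\nabla\En(x)$ with a feedforward energy and a learned matrix field. This model dissipates energy and has an absorbing invariant ball by construction, and it fits two strongly nonlinear planar systems with a few hundred units. Other \emph{stable-by-design} identifiers use projection layers~\citep{KM19}, convex Hamiltonians~\citep{Ro25} or latent states~\citep{BLL26}. They share the hope that stability can be built in without losing the approximation power of neural networks. We ask whether this is true when size is counted.

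Existing results leave the question open. The positive ones are density theorems, such as those of \citet{Ha26} for projection layers and of \citet{Jo26} for Lyapunov functions built from invertible networks. The negative ones concern the certification of one exact vector field. A stable system may have no polynomial Lyapunov function~\citep{AKP11}, may need one of exponential degree~\citep{ZZG26}, and the stability of polynomial systems is undecidable~\citep{Ko26}. An identifier is not tied to the exact field. It may move the field by the tolerance $\eps$, for instance by adding damping, and certify a simpler system. We show that this freedom yields polynomial size in the plane, and no computable size from dimension five.

\noindent\textbf{Contributions.} For uniform approximation within $\eps$ of globally exponentially stable fields in the unit ball of $C^k$, we prove:
\begin{itemize}
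\item that hybrid EBMs with one softmax layer are universal, and need only $O(\eps^{-8})$ units in the plane (Theorems~\ref{thm:upper} and~\ref{thm:plane});
\item that for $d\geq5$ the worst-case size of the energy is $\BB(\Theta(\eps^{-d/k}))$, for networks of any depth with real weights and standard activations (Theorem~\ref{thm:main}). The argument $\eps^{-d/k}$ is the order of the number of bits that specify a $C^k$ field within $\eps$;
\item that for $d\geq5$ the same lower bound holds for the description length in any computable family of predictors whose trajectories settle by design (Theorem~\ref{thm:any}).
\end{itemize}
The conversion of an unsolvable problem into a non-recursive geometric bound follows \citet{Na95}. Proposition~\ref{prop:neutral} is an approximate version, for flows, of a renormalization theorem of \citet{BGH25}, and its proof uses their Lie-algebraic method. Stretching of paths is the usual mechanism of topological horseshoes~\citep{KY01}. The planar proof uses rotated vector fields~\citep{Du53} and a time function for a cone field, in the spirit of \citet{FS12}.

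Section~II collects the tools and Section~III states the problem. Section~IV proves the upper bounds. Section~V constructs the hard systems, Section~VI derives the lower bounds, and Section~VII lists what remains open.

\section{PRELIMINARIES}
\noindent\textbf{Notation.} We fix integers $d\geq2$ and $k\geq1$, and set $\X=[-1,1]^d$ and $\|f\|_{C^k}=\max_{j\leq k}\sup_{\X}\|D^jf\|$. The open ball of radius $R$ about the origin is $B_R$, the identity matrix is $\mathcal I$, and $\partial\En$ is Clarke's generalized gradient. Positive constants $c,C$ may change from line to line. They depend only on $d$, $k$ and on objects that are fixed once, such as the machine and the dictionary below.

\subsection{Busy beavers and the word problem}
\begin{definition}[Busy beaver function]
Fix an optimal universal Turing machine $\mathsf U$ from binary strings to natural numbers, as in the definition of Kolmogorov complexity. Then $\BB(m)$ is the largest output of a halting program $p$ of length $|p|\leq m$, and is zero if there is none.
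\end{definition}
The function $\BB$ eventually exceeds every computable function. By optimality, for each total computable $\varphi$ there is $c$ with $\varphi(\BB(m-c))\leq\BB(m)$ for large $m$.

\begin{proposition}[Bounded halting tests]\label{prop:test}
Consider an algorithm that terminates on every input $(p,m,j)$ with $|p|\leq m$, and accepts only if $p$ halts. There is $c$ with the following property. If $m$ is large and $(p,m,j)$ is accepted for every halting $p$ with $|p|\leq m$, then $j\geq\BB(m-c)$.
\end{proposition}
\begin{proof}
Let $\varphi(t)$ be one plus the largest value $\mathsf U(p)$ over accepted triples with $m,j\leq t$. This function is total, computable and nondecreasing. We have $\varphi(\max(m,j))>\BB(m)\geq\varphi(\BB(m-c))$. Hence $\max(m,j)>\BB(m-c)\geq m$ for large $m$.
\end{proof}

We use the Novikov--Boone theorem in Boone's form~\citep[Chapter~12]{Ro95}. There are a finitely presented group $G$ and a computable map $p\mapsto w_p$ to words of length at most $C(|p|+1)$, such that $w_p=1$ in $G$ if and only if $p$ halts. In a free group, by contrast, membership in a finitely generated subgroup is decidable from the generators~\citep{St83}.

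\subsection{Networks and their sublevel sets}
\begin{definition}[Network size]
Fix a finite dictionary of functions definable in $(\real,+,\cdot,<,\exp,\arctan,\operatorname{erf})$ that includes the product, $\exp$ and $\log$. A network of size $N$ is a sequence of $N$ gates. Each gate applies a dictionary function to affine combinations, with arbitrary real coefficients, of the inputs and of earlier gates. The output is one more affine combination.
\end{definition}
Suitable dictionaries cover softmax, tanh, ReLU, softplus, GELU, powers and layer normalization. \citet{BS04} proved that in an expansion of the real field by finitely many total Pfaffian functions, the number of connected components of a definable set has a bound that is computable from the defining formula and independent of its real parameters. Networks of size at most $N$ are described by a computable finite list of formulas. We therefore have:
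\begin{itemize}
\item[(N)] There is a computable function $\nu$ such that, if $\En$ has size at most $N$, every set $\{\En<a\}$ meets every open ball of every affine hyperplane in at most $\nu(N)$ components.
\end{itemize}

\subsection{Isotopies}
A diffeomorphism is \emph{supported in} an open set if it is joined to the identity by a smooth isotopy with compact support in that set. We use the isotopy extension and disc theorems, and the following facts~\citep{Wh36,Hi62,Hi76}.
\begin{itemize}
\item[(T1)] In a manifold of dimension at least four, homotopic embedded circles are ambient isotopic. The same holds for arcs, relative to neighborhoods of their ends.
\item[(T2)] Two framed closed tubular neighborhoods of a circle, with fibers of dimension $n$, are ambient isotopic once one of them is reframed by a loop in $O(n)$. Only the homotopy class of the loop matters.
\item[(T3)] A smooth regular neighborhood of a polyhedron in $\real^n$ that collapses to a connected graph is an orientable $1$-handlebody. An ambient isotopy shrinks it, within itself, into any neighborhood of the graph.
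\end{itemize}

\section{PROBLEM STATEMENT}
\begin{definition}[Port-Hamiltonian EBMs]
A model is a pair $(\En,Q)$, where $\En$ is a network that is Lipschitz on $\X$, and $Q:\X\to\real^{d\times d}$ is any continuous map with $Q+Q^\top\succeq0$. Its size is the size of $\En$. It is $\eps$-accurate for $f$ if
\begin{equation}
\|f(x)+Q(x)\nabla\En(x)\|\leq\eps\qquad\text{for almost every }x\in\X.
\end{equation}
A softmax model with $M$ units has $Q+Q^\top\succ0$ and, for some $\beta>0$,
\begin{equation}\label{eq:softmax}
\En(x)=\tfrac12\|x\|^2-\beta^{-1}\log\textstyle\sum_{j=1}^M\exp\big(\beta(a_j^\top x+b_j)\big).
\end{equation}
\end{definition}
A softmax model has size $M+d+1$. It is the hybrid EBM of \citet{BL26} with one softmax hidden layer. If $Q$ is extended to $\real^d$ by projecting onto $\X$, their dissipativity and absorbing invariance guarantees apply. Our upper bounds use only softmax models, while our lower bound holds for all models.

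\begin{problem}\label{prob}
Let $\mathcal S_d^k$ be the set of smooth vector fields on $\real^d$ with $\|f\|_{C^k}\leq1$ for which the origin is globally exponentially stable. Determine
\begin{equation}
\mathcal N_d^k(\eps)=\sup_{f\in\mathcal S_d^k}\ \min\{N:\text{ some model of size $N$ is $\eps$-accurate for }f\}.
\end{equation}
\end{problem}

\begin{remark}[Absorbing invariance alone is cheap]\label{rem:cheap}
By \citet{Ya17}, a ReLU network $g$ with $O(\eps^{-d/k}\log(1/\eps))$ units approximates $f(x)+x$ within $\eps$ on $\X$. Clipping its outputs to $[-2,2]$ does not increase the error. Every closed ball about the origin of radius greater than $2\sqrt d$ is then absorbing and invariant for $\dot x=-x+g(x)$. Any larger cost in Problem~\ref{prob} is thus due to dissipativity.
\end{remark}

\section{UNIVERSALITY AND POLYNOMIAL SIZE IN THE PLANE}
We first turn a smooth Lyapunov function into a softmax model. The proof combines log-sum-exp approximation of convex functions~\citep{CGP20} with the linear-gradient form of a vector field~\citep{MQR99}.

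\begin{proposition}[Softmax realization]\label{prop:soft}
Let $v:\X\to\real^d$ be continuous. Let $U\in C^2(\real^d)$ satisfy $\nabla U^\top v\leq-\|v\|$ and $\|D^2U\|\leq A$ on $\X$, with $A\geq1$. For every $\eta>0$, some softmax model with at most $CA^d$ units is $\eta$-accurate for $v$.
\end{proposition}
\begin{proof}
Put $\kappa=1/(2A)$, $r=\kappa/8$ and $P(x)=\frac12\|x\|^2-\kappa U(x)$, so that $\frac12\mathcal I\preceq D^2P\preceq\frac32\mathcal I$. Take an $r$-net $\{x_j\}$ of $\X$ with at most $CA^d$ points, and use the tangent planes $\ell_j$ of $P$ at $x_j$ as the affine functions in~\eqref{eq:softmax}. They satisfy
\[
\tfrac14\|x-x_j\|^2\leq P(x)-\ell_j(x)\leq\tfrac34\|x-x_j\|^2.
\]
If $\|x-x_j\|>2r$, then $\ell_j(x)\leq\max_i\ell_i(x)-r^2/4$, so the softmax weight of $j$ tends to zero uniformly as $\beta\to\infty$. The other indices satisfy $\|\nabla\ell_j-\nabla P(x)\|\leq3r$. For large $\beta$, the gradient $g=\nabla\En$ is therefore within $4r=\kappa/2$ of $\kappa\nabla U$. Hence $g^\top v\leq-\kappa\|v\|/2$, and $\|g\|\geq\kappa/2$ on $\supp v$. For $\delta>0$ set
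\begin{equation}\label{eq:Q}
Q=\delta\mathcal I+\frac{gv^\top-vg^\top-(g^\top v)\mathcal I}{\|g\|^2},
\end{equation}
where the fraction is zero wherever $v=0$. Then $Q$ is continuous, $Q+Q^\top\succeq2\delta\mathcal I$ and $-Qg=v-\delta g$. Take $\delta$ small.
\end{proof}

\begin{theorem}[Universality]\label{thm:upper}
For $0<\eps<1$, every $f\in\mathcal S_d^k$ has an $\eps$-accurate softmax model of size at most $\BB(C\eps^{-d/k})$.
\end{theorem}
\begin{proof}
By the converse Lyapunov theorem~\citep{Ku63}, some smooth $V$ satisfies $\nabla V^\top f<0$ off the origin. Apply Proposition~\ref{prop:soft} to $f$ cut off near the origin and to a large multiple of $V$. This shows that $f$ is a uniform limit of softmax models. We may take them \emph{rational}, meaning that the weights are rational and $Q$ is a polynomial with rational coefficients.

Let $\eta=1/\lceil6/\eps\rceil$. Enumerate the rational softmax models whose vector field is at distance less than $\eta$ from a rational polynomial field of $C^k$ norm less than $2$. This can be done by an algorithm, since all conditions are strict inequalities between computable functions on $\X$. Compute distances between vector fields to precision $\eta$, and keep a model if its computed distance from each model already kept exceeds $4\eta$. Every enumerated model is within $5\eta$ of a kept one, so every $f\in\mathcal S_d^k$ is within $6\eta\leq\eps$ of a kept one.

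The polynomial fields attached to the kept models are $\eta$-separated. An $\eta$-separated subset of a fixed $C^k$ ball has at most $2^{C\eta^{-d/k}}$ elements~\citep{KT59}. A program of length $C\eps^{-d/k}$ can thus store $1/\eta$ and the total number of kept models, run the enumeration until all have appeared, and print their largest size.
\end{proof}

In the plane much more is true, because a small rotation of the field acts as damping.

\begin{theorem}[Polynomial size in the plane]\label{thm:plane}
Let $f\in C^1(\real^2;\real^2)$ have a globally asymptotically stable origin and $\|f\|_{C^1}\leq1$. For $0<\eps<1$, it has an $\eps$-accurate softmax model with at most $C\eps^{-8}$ units.
\end{theorem}
\begin{proof}
It suffices to reach accuracy $12\eps$ for small $\eps$. Let
\[
\Omega_a=\{x\in\X:\ \|f(x)\|>a\eps,\ \dist(x,\partial\X)>a\eps\}.
\]
Call an oriented closed polygon \emph{acute} if all its one-sided tangents have positive inner product with $f$. No segment is traversed in both directions, so an acute polygon contains a simple acute cycle. Along a simple acute cycle $f$ has index one, by the theorem of turning tangents, so the cycle surrounds the origin. Moreover, no acute polygon has winding number zero about the origin. Otherwise it would lift through $\exp:\mathbb C\to\mathbb C\setminus\{0\}$ to a closed curve, and the same argument would give a zero of the lifted field.

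\textit{Step 1: opposite cycles stay apart.} Consider the simple closed polygons in $\Omega_1$ whose tangents make an angle less than $\pi/8$ with $f$. Let $\mathcal C^+$ be the union of the counterclockwise ones, and $\mathcal C^-$ that of the clockwise ones. We claim that $\dist(\mathcal C^+,\mathcal C^-)\geq\eps/100$.

Suppose that two such polygons pass through points $x^\pm$ closer than $\eps/100$. Within distance $\eps/5$ of $x^+$, the field is nonzero and its direction is within $\pi/15$ of $f(x^+)$. Follow each polygon for arc length $\eps/10$, reaching $z^\pm$. The segments $x^+z^-$ and $x^-z^+$ make angles less than $\pi/4$ with $f(x^+)$. Replacing the two arcs by these segments gives one acute polygon of winding number $1-1=0$, which is impossible.

\textit{Step 2: rotation removes all cycles.} Choose a $(200/\eps)$-Lipschitz function $\sigma:\X\to[-1,1]$ equal to $\pm1$ on $\mathcal C^\pm$. With $J$ the counterclockwise quarter turn, put
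\[
v=f+\frac{\eps}{10}\,\frac{\sigma Jf}{\max(\|f\|,\eps)}.
\]
This field is $22$-Lipschitz. A \emph{$\delta$-path} is a piecewise affine curve whose one-sided velocities satisfy $\|\dot x-v(x)\|<\delta$. There is no closed $(\eps/10)$-path in $\Omega_1$. Indeed, it would contain a simple cycle with $\|\dot x-f\|<\eps/5$, which lies in $\mathcal C^\pm$ according to its orientation. On this cycle $\pm\dot x^\top Jf>0$, so $f$ points strictly outward. Trajectories starting outside could then never approach the origin.

\textit{Step 3: a time function.} For $x\in\Omega_2$, let $\tau(x)$ be the supremum of the durations of $(\eps/20)$-paths in $\Omega_2$ that start at $x$. It is lower semicontinuous, because paths can be translated slightly. Put $\rho=\eps/500$. The positions of such a path at integer times are $\rho$-separated. Otherwise a correction affine in time would close it in $\Omega_1$, with error less than $\eps/20+23\rho<\eps/10$. Hence $0\leq\tau\leq C\eps^{-2}$.

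If $x_0\in\Omega_3$ and $\|x-x_0\|<\rho/2$, then $t\mapsto x+tv(x_0)$ is an $(\eps/20)$-path for $t\leq\rho/4$. Thus $\tau(x+tv(x_0))\leq\tau(x)-t$. Extend $\tau$ by zero and mollify it at radius $\rho/2$. The result $U$ satisfies $\nabla U^\top v\leq-1$ on $\Omega_3$ and $\|D^2U\|\leq C\eps^{-4}$.

Let $\omega:\X\to[0,1]$ be continuous, zero where $\|f\|\leq4\eps$ and one where $\|f\|\geq5\eps$. With $\lambda=1-4\eps$, the field $(\omega v)(\lambda x)$ is within $11\eps$ of $f$. Proposition~\ref{prop:soft} applies to this field and to $4U(\lambda x)$, with $A=C\eps^{-4}$.
\end{proof}

\section{STABLE DYNAMICS THAT ENCODE THE WORD PROBLEM}
From now on $d\geq5$ and $n=d-1$. For each word $w$ we build a nowhere vanishing flow around a long solid torus. During one revolution, a short path is stretched until it spells $w$, and is then given time to untangle. If $w=1$ in $G$, an arbitrarily small perturbation untangles it and empties the torus. If $w\neq1$, part of the path returns forever under every small perturbation.

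\subsection{Rigid and neutral layers}
We write points as $(y,s)\in\real^n\times\real$ and call $s$ the \emph{level}.

\begin{definition}[Layers]
A layer is a smooth vector field on $\real^n\times[0,1]$ equal to $\partial_s$ near $s=0$ and $s=1$. It is rigid if it has the form $\partial_s+X_s(y)$.

Let $Y\subset\real^n$ be open and identified with a product $M\times S^1$, with angle $\theta$. Let $\chi:\real^n\to[0,1]$ be smooth, compactly supported in $Y$, independent of $\theta$, and equal to one on an open set $Y'=M'\times S^1$. Fix a smooth $b:[0,1]\to[0,1]$ that vanishes near the ends and equals one exactly on $I=[1/3,2/3]$. The neutral pair of $Y$ consists of the two consecutive layers
\begin{equation}
(1-\chi(y)b(s))\,\partial_s\pm\chi(y)b(s)\,\partial_\theta.
\end{equation}
\end{definition}
When all orbits cross a stack of layers, the map from entry to exit is its \emph{transit map}. Each compactly supported isotopy defines a rigid layer, and so does each translation. A neutral pair never vanishes, but orbits in $Y'\times I$ circle without advancing.

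\begin{proposition}[Small perturbations realize every isotopy]\label{prop:neutral}
Let $\psi$ be a diffeomorphism supported in $Y'$, and let $\eta>0$. The neutral pair has a smooth perturbation $\delta(s)\partial_s+X_s(y)$ of $C^k$ norm less than $\eta$, vanishing near integer levels and with $X_s$ supported in $Y'$, such that $\inf\dot s>0$. The transit map is supported in $Y'$ and is uniformly $\eta$-close to $\psi$.
\end{proposition}
\begin{proof}
All fields on $M'$ and $Y'$ in this proof have compact support. A field on $Y'$ is \emph{invariant} if it does not depend on $\theta$. A field $W_0$ on $M'$ is \emph{scalable} if, for each $\lambda>0$, the time-one map $e_\lambda$ of some field on $M'$ satisfies $(e_\lambda)_*W_0=\lambda W_0$.

\textit{Step 1: scalable fields exist.} Take a diffeomorphism $\varrho:(-1,1)\to\real$ with $|\varrho(t)|=\exp\exp(1/(1-|t|))$ near $\pm1$. The pullbacks of the translation field $\partial_r$ and of the dilation field $r\partial_r$ are flat at $\pm1$, so they extend smoothly by zero. Use them in the first variable of a coordinate cube. Multiply them by cutoffs in the other variables, with the second cutoff equal to one on the support of the first. The flow of the second field rescales the first. Each point of $M'$ thus has a scalable field that is nonzero there.

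\textit{Step 2: density.} Let $\mathcal G$ be the group generated by the flows of invariant fields and of the fields $\zeta(\theta)W_0$, with $\zeta$ smooth and $W_0$ scalable. Let $\mathfrak g$ be the set of fields whose flows lie in the uniform closure of $\mathcal G$. By the Trotter formulas for sums and commutators, $\mathfrak g$ is a Lie algebra. The fields $W$ on $M'$ with $\zeta W\in\mathfrak g$ for all $\zeta$ form an ideal, since $[\zeta W,W']=\zeta[W,W']$.

Take coordinates $u$ in which a scalable $W_0$ equals $\partial_1$, and let $W$ be supported in this chart. Let $\varphi$ be supported in the chart, with $\varphi=u_1^2/2$ near $\supp W$. The ideal contains
\[
[W_0,u_1W]-\big[[W_0,\varphi\partial_1],W\big]=W+(Wu_1)\partial_1.
\]
The map $W\mapsto W+(Wu_1)\partial_1$ is invertible, so by a partition of unity the ideal contains every field on $M'$. For functions $\varphi$ on $M'$ we also have
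\[
[\zeta W,\varphi\partial_\theta]=\zeta(W\varphi)\partial_\theta-\zeta'\varphi W.
\]
Hence $\mathfrak g$ contains every invariant field multiplied by any $\zeta(\theta)$. By Fourier expansion it contains every field on $Y'$. Approximating an isotopy by a piecewise autonomous one, we may assume that $\psi\in\mathcal G$.

\textit{Step 3: realization.} Add $\delta(s)\partial_s$ to both layers, with the same $\delta\geq0$, supported in $(0,1)$ and positive on $I$. The two transit maps are then inverse twists. On $Y'$, the first layer rotates by an angle $\Theta(s)$ up to level $s$, with $\Theta'=1/\delta$ on $I$. Let $W_s$ be a time-dependent field on $Y'$, supported in $s\in\inte I$, that generates $\psi$. Add to the first layer
\[
X_s=\delta(s)\,(\mathrm{rot}_{\Theta(s)})_*W_s.
\]
In the rotating frame $dy/ds=W_s$, so the transit map of the pair is $\psi$.

It remains to make $\delta$ and $X$ small. We have $\exp(\zeta W_0)=e_\lambda^{-1}\exp(\lambda\zeta W_0)e_\lambda$. So $\psi$ is a product of a number of time-one maps that does not depend on $\lambda$, each generated by an invariant field or by $\lambda$ times a fixed field. Run them in turn, using fixed bump functions of $s$ with disjoint supports. Let $\delta$ equal $\delta_0$ on the bumps of the second kind and $\delta_1\leq\delta_0$ on those of the first kind, with fixed interpolating cutoffs. Then $\|\delta\|_{C^k}\leq C_\psi\delta_0$. The $C^k$ norm of $X$ is at most $C_\psi\lambda\delta_0^{1-k}$ on bumps of the second kind. On the others the rotation has no effect, and the norm is at most $C_{\psi,\lambda}\delta_1$. Choose $\delta_0$, then $\lambda$, then $\delta_1$.
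\end{proof}

\subsection{The loop associated with a word}
We now fix geometric data that do not depend on the word. Put $\mathcal L=\{y_1\leq0\}$ and $\mathcal B=\{y_1\leq3\}$. All diffeomorphisms below, except one translation, are supported in $\{-4<y_1<5\}$.

\noindent\textbf{Complexes.} Map a triangulated presentation complex of $G$ into $\{4<y_1<5\}$, linearly on simplices and with vertices in general position. Since $n\geq4$, there are at most finitely many double points. The fundamental group of the image is the free product of $G$ and a free group. At a vertex with least $y_1$, attach a Y-shaped tree. Its straight stem leads to a fork in $\{0<y_1<1\}$. Its two prongs, labeled $-$ and $+$, are parallel to the $y_1$-axis near $\mathcal L$ and end at $y_1=-1$. Triangulate the resulting polyhedron $K$, and let $\Gamma$ be its $1$-skeleton.

Inside each triangle choose a smaller closed triangle, joined to a vertex by a segment. Let $K_1$ be $K$ without the interiors of the small triangles. Let $K_2$ be the union of $\Gamma$, the segments and the small triangles. Both collapse to $\Gamma$. The kernel of $\pi_1K_1\to\pi_1K$ is normally generated by the boundaries of the small triangles. Consequently:
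\begin{itemize}
\item[(K)] Each element of this kernel is represented by a loop in $K_1\cap K_2$ that is contractible in $K_2$.
\end{itemize}
Let $Z,Z_1,Z_2$ be the open neighborhoods of $\mathcal B\cup K$, $\mathcal B\cup K_1$, $\mathcal B\cup K_2$ of one small radius. Then $\pi_1Z_1$ and $\pi_1Z_2$ are free of finite rank, and $G$ embeds in $\pi_1Z$. A path with both ends in the convex set $\mathcal B$ has a \emph{class} in the fundamental group of each of these sets that contains it.

Our alphabet is a finite subset of $\pi_1Z_1$, consisting of $1$ and of lifts of the generators of $G$ and their inverses. A word is \emph{null} if it is trivial in $\pi_1Z$. Thus $w_p$ is null exactly when $p$ halts.

\noindent\textbf{Neutral regions.} Take compact smooth regular neighborhoods $H_i\subset Z_i\cap\{-2<y_1<5\}$ of $K_i$ that coincide in $\mathcal B$. Choose them to meet $\mathcal L$ in two disjoint convex tubes around the prongs. The parts of these tubes in $\{y_1\leq-3/4\}$ are the \emph{anchors} $A_\pm$.

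The set $H_i\cap\{y_1\geq0\}$ lies in the interior of a $1$-handlebody contained in $Z_i\cap\{-1/2<y_1<5\}$. Since $n\geq4$, this interior is a product $P\times\real^2$, and a translation of $\real^2$ moves any compact subset off $P\times\{0\}$. We obtain open sets $Y_i\cong M_i\times S^1$ and neutral pairs, with cutoffs $\chi_i$, such that
\begin{equation}
H_i\cap\{y_1\geq0\}\subset Y_i'\subset Y_i\subset Z_i\cap\{-1/2<y_1<5\}.
\end{equation}

\noindent\textbf{Letter maps.} For each letter $a$ there is a diffeomorphism $\phi_a$ with the following properties.
\begin{itemize}
\item[(L1)] $\phi_a(\mathcal L)=\mathcal L$, $\phi_a(H_1)\subset\inte H_1$ and $\phi_a(A_\pm)\subset\inte A_\pm$.
\item[(L2)] If a path in $H_1$ from the $-$ tube to the $+$ tube has class $g\in\pi_1Z_1$, its image has class $ga$.
\end{itemize}
To construct it, reroute a short arc of the $+$ prong once around $a$, inside $\inte H_1\cap\{y_1>0\}$ and off the rest of $\Gamma$. Removing a graph from $\{0<y_1<5\}$ leaves a simply connected set. By (T1), the rerouting is therefore realized by a diffeomorphism supported in that slab that fixes the rest of $\Gamma$. Precompose it with a shrinking of $H_1$ into a sufficiently thin neighborhood of $\Gamma$, chosen to preserve $\mathcal L$ and to send each anchor into its interior.

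\noindent\textbf{Feedback.} Let $T=[2,3]\times D$, where the closed ball $D\subset\real^{n-1}$ is so large that $\real\times D$ contains the $2$-neighborhood of $H_1\cup Y_1\cup Y_2$. A \emph{crossing} is a path in $T$ from the face $y_1=2$ to the face $y_1=3$. Let $\phi_{\rm tr}$ be the translation that subtracts $5$ from $y_1$.

A \emph{rod} is a neatly embedded copy of $[0,1]\times D$ in $\inte H_1\cap\{y_1\geq0\}$ whose end faces lie in $\{y_1=0\}$, one in each tube. Its \emph{core} is its central arc, oriented from $-$ to $+$. There are a rod $\mathcal R\subset\mathcal B$ and a diffeomorphism $\phi_{\rm in}$ such that:
\begin{itemize}
\item[(F1)] $\phi_{\rm in}(\mathcal L)\subset\mathcal L\cup\mathcal R$;
\item[(F2)] $\phi_{\rm in}\phi_{\rm tr}$ maps $T$ into $\inte(H_1\cap\mathcal B)$, and its faces $y_1=2,3$ into $\inte A_-$ and $\inte A_+$.
\end{itemize}
Indeed, push $\mathcal L$ back to $\{y_1\leq-2\}$ near $H_1$. Then grow from it a thin finger that runs up the $-$ prong and down the $+$ prong. Finally, precompose with a diffeomorphism supported in $\{-4<y_1<0\}$, given by the disc theorem, so that $\phi_{\rm tr}(T)$ is laid along the finger.

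\begin{definition}[Loop field]
Let $w=a_1\cdots a_\ell$ and $L=\ell+6$. The field $F_w$ on $\real^n\times(\real/L\mathbb Z)$ is the following stack, starting at level $0$: the rigid layers of $\phi_{\rm tr},\phi_{\rm in},\phi_{a_1},\dots,\phi_{a_\ell}$, then the neutral pair of $Y_1$, then that of $Y_2$. The translation layer is chosen with $\dot y_1\leq0$.
\end{definition}
Only finitely many different layers occur, whatever the word.

\begin{proposition}[Null words can be drained]\label{prop:drain}
If $w$ is null, there are smooth fields $\tilde F$, arbitrarily $C^k$-close to $F_w$, such that every forward orbit enters $\{y_1<-4\}$, and $\dot y_1\leq0$ on that set.
\end{proposition}
\begin{proof}
By (F1), (L1) and (L2), the rigid layers send $\{y_1\leq5\}$ into $\mathcal L\cup\mathcal R_w$, where $\mathcal R_w$ is a rod whose core $\gamma$ has class $w$. By (K), $\gamma$ is homotopic in $H_1\cap\{y_1\geq0\}$ to an embedded arc $\gamma'$ in $\inte H_1\cap\inte H_2$. In turn, $\gamma'$ is homotopic in $H_2\cap\{y_1\geq0\}$ to an embedded arc in $\{y_1<1\}$. Both homotopies fix the arcs near their ends. By (T1), there are $\psi_i$ supported in $Y_i'\cap\{y_1>0\}$ with $\psi_2\psi_1(\gamma)\subset\{y_1<1\}$.

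The open set $(\psi_2\psi_1)^{-1}\{y_1<1\}$ contains $\mathcal L\cup\gamma$. Contracting the rod toward its core, except very near its end faces, moves it into this open set. The contraction is supported in $Y_1'\cap\{y_1>0\}$, and we absorb it into $\psi_1$. Now $\psi_2\psi_1(\mathcal L\cup\mathcal R_w)\subset\{y_1<1\}$. By compactness, this persists when the $\psi_i$ are replaced by the transit maps of Proposition~\ref{prop:neutral}.

The return map of the perturbed field to level $0$ thus sends $\{y_1\leq5\}$ into $\{y_1<1\}$. The next translation sends this set into $\{y_1<-4\}$, where only the translation layer moves $y$. For $j\geq1$, the return map sends $\{y_1\leq5(j+1)\}$ into $\{y_1\leq5j\}$. This accounts for all orbits.
\end{proof}

\subsection{Folding the loop into the cube}
Fix $R$ such that $B_{R-10}\subset\real^n$ contains $T$, $H_1$ and all the compact supports above. Put $\Pi=\bar B_R\times(\real/L\mathbb Z)$ and $\Pi^+=\bar B_{R+1}\times(\real/L\mathbb Z)$. Pad $w$ with trivial letters so that $L=q^d$, with $q$ even.

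A grid of $q^d$ cubes of a large fixed side has a Hamiltonian cycle. Thread $\Pi^+$ along it, one layer per cube, using congruent copies of one straight tube and one smooth elbow, both with flat cross-sections. After a full turn the frame has changed by a signed permutation in $SO(n)$. Undo this change within the first cube, along a fixed path in $SO(n)$. The resulting embedding $\iota_0$ is made of finitely many kinds of pieces. Its derivatives of orders $1$ to $k+1$, and the inverse of its Jacobian, are therefore bounded independently of $q$.

Scale $\iota_0$ by $c/q$ and translate it, to get an embedding $\iota:\Pi^+\to[1/4,3/4]^d$ that is affine on each level. Fix a cutoff $\omega(y)\geq0$ equal to one on $\bar B_R$ and compactly supported in $B_{R+1}$. Define
\begin{equation}\label{eq:fw}
f_w=c_0q^{-k}\,(D\iota_0\cdot\omega F_w)\circ\iota^{-1},
\end{equation}
extended by zero. For a small rational $c_0$, independent of $w$ and $q$, we have $\|f_w\|_{C^k}\leq1/2$. On $\iota(\Pi)$ we also have $\|f_w\|\geq cq^{-k}$.

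\begin{proposition}[Null words give stable systems]\label{prop:stable}
If $w$ is null, there are $f\in\mathcal S_d^k$ arbitrarily close to $f_w$ on $\X$. They have the form $f=-Q\nabla V$, with $V$ smooth and radially unbounded, $Q$ smooth and bounded, and $Q+Q^\top$ uniformly positive definite.
\end{proposition}
\begin{proof}
Take $\tilde F$ from Proposition~\ref{prop:drain}, and define $\tilde f$ from it by~\eqref{eq:fw}. By compactness, the flow map $\Xi$ of $\tilde F$ at a large time sends $\Pi^+$ into $\{y_1<-4\}$. Since $\Xi$ commutes with the flow, $y_1\circ\Xi$ is nonincreasing along $\tilde F$ on $\Pi^+$.

Let $j_0:\real^{n-1}\times(\real/L\mathbb Z)\to S^{d-1}$ be a tubular neighborhood of a circle in the unit sphere. Then $j(y,s)=e^{y_1}j_0(y_2,\dots,y_n,s)$ is an embedding into the simply connected manifold $\real^d\setminus\{0\}$. Every loop in $O(n)$ is homotopic to one in $O(n-1)$. By (T1) and (T2), we can thus frame $j_0$ so that $j|_{\Pi^+}$ is isotopic to $\iota$. The same then holds for $j\circ\Xi$. So some diffeomorphism $h$, supported in $\real^d\setminus\{0\}$, satisfies $h\circ\iota=j\circ\Xi$ on $\Pi^+$.

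Put $V=\frac12\|h\|^2$. Then $V\circ\iota=\frac12\exp(2y_1\circ\Xi)$, so $\nabla V^\top\tilde f\leq0$ everywhere. The function $V$ has no critical point except the origin, and equals $\frac12\|x\|^2$ near the origin and near infinity. For $\delta>0$, the field $f=\tilde f-\delta\nabla V$ satisfies $\dot V\leq-\delta\|\nabla V\|^2$, and is therefore globally exponentially stable. Choosing $\tilde F$ and then $\delta$ makes $\|f-f_w\|_{C^k}$ as small as desired. Formula~\eqref{eq:Q}, with $g=\nabla V$ and $v=\tilde f$, gives $Q$.
\end{proof}

\section{THE STABILITY-EXPRESSIVITY TRADE-OFF FROM DIMENSION FIVE}
We first record what every small perturbation of $F_w$ does during one revolution. Choose $0<r<1/2$ such that the $4r$-neighborhoods of $H_1\cup\supp\chi_1$ and of $\mathcal B\cup\supp\chi_2$ lie in $Z_1$ and $Z_2$, respectively. Cover $H_1\cup\supp\chi_1$ by open balls $O_1,\dots,O_{n_0}$ of radius $r$ centered in it, and let $O\subset Z_1$ be their union. Let $s_*=L-2$ be the level between the two neutral pairs. Given $\eps_0>0$, a \emph{pseudo-orbit} is a Lipschitz curve $z$ with $\|\dot z-F_w(z)\|\leq\eps_0$ almost everywhere.

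\begin{proposition}[One revolution]\label{prop:rev}
For a small $\eps_0$, independent of $w$, pseudo-orbits cross integer levels only upward, with $\dot s\geq1/2$, and the following hold.
\begin{itemize}
\item[(i)] A pseudo-orbit from $T\times\{0\}$ or $O\times\{s_*\}$ stays in $\inte\Pi$ until it reaches level $L$. If it reaches that level, it does so in $\real\times D$.
\item[(ii)] Suppose a continuous family of pseudo-orbits starts along a crossing at level $0$, and all reach level $s_*$. They trace there a path in $O$, with ends in $\{y_1<-2/3\}$ and class $w$ in $\pi_1Z_1$.
\item[(iii)] Suppose a continuous family starts at level $s_*$ along a path $\gamma$ with ends in $\{y_1<-2/3\}$, and all reach level $L$ in $\mathcal B$. Then $\gamma$ lies within $r$ of $\mathcal B\cup\supp\chi_2$, and has trivial class in $\pi_1Z_2$.
\end{itemize}
\end{proposition}
\begin{proof}
The field equals $\partial_s$ near integer levels. This gives the first claim, and also the continuity of hitting times in continuous families.

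By Gronwall's inequality, a pseudo-orbit in a rigid layer stays within $C\eps_0$ of the exact orbit with the same entry point. The inclusions in (F2) and (L1) hold with a fixed margin, so errors do not accumulate from layer to layer. By (L2) and induction, after $j$ letters a crossing has become a path in $H_1$ from $A_-$ to $A_+$ of class $a_1\cdots a_j$.

In the $i$-th neutral pair, the field is $\partial_s$ whenever $y\notin\supp\chi_i$. An excursion outside $\supp\chi_i$ thus lasts at most time $4$, and moves $y$ by at most $4\eps_0$. Hence $y$ stays within $4\eps_0$ of the union of $\supp\chi_i$ and the entry point. If the pseudo-orbit exits, the same holds with the exit point. Points that start in $\{y_1<-2/3\}$ never meet $\supp\chi_i$, and move by at most $4\eps_0$.

For small $\eps_0$ these estimates give (i). They show that the first pair acts by a homotopy in $O$ with ends in $\{y_1<-2/3\}$, which gives (ii). In the situation of (iii), the second pair gives a homotopy in $Z_2$, with ends in $\mathcal B$, from $\gamma$ to a path in $\mathcal B$.
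\end{proof}

By~\eqref{eq:fw}, there is a rational $c_1>0$ for which $\eps_q=c_1q^{-k}$ has the following property.
\begin{itemize}
\item[(P)] On $\iota(\Pi)$ we have $\|f_w\|\geq8\eps_q$. Each curve there with $\|\dot x-f_w(x)\|\leq4\eps_q$ is the image under $\iota$ of a pseudo-orbit, after one constant rescaling of time.
\end{itemize}
The next result lets us treat nonsmooth energies and semidefinite dissipation.

\begin{proposition}[Smooth descent fields]\label{prop:descent}
Let $(\En,Q)$ be $\eta$-accurate for a continuous $f$, where $\eta>0$. Let $\|f\|>\eta$ on a compact set $\mathcal C\subset\inte\X$. There are a smooth field $v$ and $\kappa>0$ such that $\|v-f\|<2\eta$ on $\mathcal C$, and $\En$ decreases at rate at least $\kappa$ along orbits of $v$ in $\mathcal C$.
\end{proposition}
\begin{proof}
Fix $x\in\mathcal C$. The set $\partial\En(x)$ is the convex hull of limits of gradients taken outside any given null set~\citep[Theorem~2.5.1]{Cl83}. Therefore $\|f(x)+Q(x)\xi\|\leq\eta$ for all $\xi\in\partial\En(x)$. In particular $0\notin\partial\En(x)$.

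Let $Q_\delta=Q(x)+\delta\mathcal I$. By Brouwer's theorem, some $\xi_0$ equals the projection of $\xi_0-Q_\delta\xi_0$ onto $\partial\En(x)$. Thus $(\xi-\xi_0)^\top Q_\delta\xi_0\geq0$ for all $\xi\in\partial\En(x)$. The vector $v=-Q_\delta\xi_0$ satisfies $\xi^\top v\leq-\delta\|\xi_0\|^2<0$, and $\|v-f(x)\|<2\eta$ for small $\delta$.

Both strict inequalities are convex in $v$. They persist near $x$, because $\partial\En$ is upper semicontinuous. A partition of unity gives the field, compactness gives a uniform $\kappa$, and Clarke's chain rule gives the decrease.
\end{proof}

\begin{theorem}[Busy-beaver law]\label{thm:main}
Let $d\geq5$ and $k\geq1$. There are $c,C>0$ such that, for all sufficiently small $\eps$,
\begin{equation}
\BB(c\,\eps^{-d/k})\ \leq\ \mathcal N_d^k(\eps)\ \leq\ \BB(C\eps^{-d/k}).
\end{equation}
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, we show that a small energy yields a bounded certificate that $w$ is null.

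\textit{Step 1: certificates.} Form the finite graph whose vertices are the balls $O_j$ contained in $Z_2$, with an edge for each intersecting pair. A walk whose first and last balls lie in $\mathcal B$ defines a polygon through the centers. It has a class in both $\pi_1Z_1$ and $\pi_1Z_2$. Let $\mathcal K_t\leq\pi_1Z_1$ be generated by the classes of such walks that have at most $t$ edges and are trivial in $\pi_1Z_2$. Every element of $\mathcal K_t$ is null, since $Z_2\subset Z$. The graph is fixed and both groups are free, so $w\in\mathcal K_t$ is decidable from $w$ and $t$. We claim:
\begin{equation}\label{eq:claim}
\text{if a model of size at most $N$ is $2\eps_q$-accurate for $f_w$, then } w\in\mathcal K_{2n_0\nu(N)}.
\end{equation}

\textit{Step 2: an energy threshold.} Apply Proposition~\ref{prop:descent} on $\iota(\Pi)$, and pull back by $\iota$. By (P), we obtain a smooth flow whose orbits in $\Pi$ are pseudo-orbits. Along them, $e=\En\circ\iota$ decreases at a uniform positive rate, so no orbit stays in $\Pi$ forever. By Proposition~\ref{prop:rev}(i), every orbit from $T\times\{0\}$ or $O\times\{s_*\}$ reaches level $L$. Define
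\[
e_*=\inf_{\gamma\text{ a crossing}}\ \max_{y\in\gamma}\ e(y,0).
\]
Between levels $0$ and $s_*$, the energy drops by at least a fixed positive amount. A nearly optimal crossing therefore flows to a path $\gamma_1$ in $\{y\in O:e(y,s_*)<e_*\}$. By Proposition~\ref{prop:rev}(ii), it has class $w$, and its ends $z_\pm$ lie in $\{y_1<-2/3\}$. Let $\Omega$ be the component of this open set that contains $\gamma_1$.

The image of $\Omega$ at level $L$, which is level $0$, is path connected and lies in $\real\times D$. It meets $\mathcal L$, and $e<e_*$ on it. If it left $\mathcal B$, it would contain a crossing, contrary to the definition of $e_*$. So it lies in $\mathcal B$. By Proposition~\ref{prop:rev}(iii), every path in $\Omega$ with ends in $\{z_-,z_+\}$ is trivial in $\pi_1Z_2$. Each point of $\Omega$ lies on such a path, so every ball $O_j$ that meets $\Omega$ is contained in $Z_2$.

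\textit{Step 3: few pieces.} Consider the components of the sets $O_j\cap\{e(\cdot,s_*)<e_*\}$ that lie in $\Omega$, each labeled by its ball. The map $\iota$ is a similarity on each level, so by (N) there are at most $t=n_0\nu(N)$ of them. These pieces are open and path connected.

A path in $\Omega$ gives a walk in the intersection graph of the pieces, and every walk is traced by some path. Since the balls are convex, a path with ends in $\{z_-,z_+\}$ has the same classes as the corresponding polygon of centers. Choose a spanning tree, rooted at the first piece of the walk of $\gamma_1$. Up to backtracking, this walk is a product of fundamental cycles and one tree path, each with at most $2t$ edges. Each factor is traced by a path in $\Omega$ with ends in $\{z_-,z_+\}$, and so is trivial in $\pi_1Z_2$. This proves~\eqref{eq:claim}.

\textit{Step 4: halting.} Let $q(m)\asymp m^{1/d}$ be a computable even integer such that all $w_p$ with $|p|\leq m$ can be padded to length $q(m)^d-6$. Given a small $\eps$, take the largest $m$ with $\eps\leq\eps_{q(m)}$. Then $m\geq c\,\eps^{-d/k}$.

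Let an algorithm accept $(p,m,j)$ if $w_p\in\mathcal K_{2n_0\nu(j)}$. It always terminates and accepts only halting programs. Suppose that $p$ halts and $|p|\leq m$. By Proposition~\ref{prop:stable}, some $f\in\mathcal S_d^k$ is within $\eps_{q(m)}$ of $f_{w_p}$. This $f$ has an $\eps$-accurate model of size at most $j=\mathcal N_d^k(\eps)$. By~\eqref{eq:claim}, the triple $(p,m,j)$ is accepted. Proposition~\ref{prop:test} gives $j\geq\BB(m-c)$.
\end{proof}

\begin{remark}[The hard systems]
The targets in this proof are exactly port-Hamiltonian, with a single hyperbolic equilibrium, so the model class is correctly specified. They can be chosen so that the tolerance is a fixed fraction of $\sup_\X\|f\|$. Their exponential stability constants depend on $p$, and their transients can be extremely long. The theorem says that no adjustment within the tolerance produces an energy of computably bounded size.
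\end{remark}

One might hope to avoid Theorem~\ref{thm:main} with recurrent hidden layers, latent states, or a stability mechanism other than an energy. The next definition refers only to the visible trajectories, so it allows all of these.

\begin{definition}[Predictors that settle by design]
A settling family consists of continuous maps $\Phi_\sigma:\X\times[0,\infty)\to\real^d$, indexed by binary strings $\sigma$ and computable uniformly in $\sigma$ in the sense of computable analysis. For all $\sigma$ and $x$ they satisfy
\begin{equation}
\Phi_\sigma(x,0)=x,\qquad\liminf_{t\to\infty}\ \operatorname{diam}\Phi_\sigma(x,[t,t+1])=0.
\end{equation}
A predictor $\Phi$ is $\eps$-consistent with $f$ if, whenever $0\leq t_1\leq t_2$ and $\Phi(x,[0,t_2])\subset\inte\X$,
\begin{equation}
\Big\|\Phi(x,t_2)-\Phi(x,t_1)-\int_{t_1}^{t_2}f(\Phi(x,t))\,dt\Big\|\leq\eps(t_2-t_1).
\end{equation}
\end{definition}
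Settling holds for any continuous readout of bounded autonomous dynamics that approach their set of equilibria, whatever the latent dimension.

\begin{theorem}[The bound holds for every settling family]\label{thm:any}
Let $d\geq5$ and $k\geq1$, and fix a settling family. There is $c>0$ such that, for all sufficiently small $\eps$, some $f\in\mathcal S_d^k$ has no $\eps$-consistent predictor $\Phi_\sigma$ with $|\sigma|<\BB(c\,\eps^{-d/k})$.
\end{theorem}
\begin{proof}
We first show that if $w$ is not null, no $\Phi_\sigma$ is $4\eps_q$-consistent with $f_w$. Suppose that one is. By (P), its trajectories are pseudo-orbits as long as they have remained in $\iota(\Pi)$. None remains there forever. Indeed, along unit time windows of diameter tending to zero, consistency would give a point of $\iota(\Pi)$ with $\|f_w\|\leq4\eps_q$.

Start a family of trajectories along a crossing. By Proposition~\ref{prop:rev}(i), they all complete a revolution. The returned path cannot lie in $\mathcal B$, since parts (ii) and (iii) would make $w$ null. Its ends lie in $\mathcal L$, so a closed subinterval of the family traces a new crossing. Repeating the argument gives nested closed intervals. A point of their intersection has a trajectory that remains in $\iota(\Pi)$ forever, a contradiction.

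The field $f_w$ is assembled algorithmically from finitely many kinds of pieces. Storing each piece once, to fixed relative precision, lets us compute from the padded word a continuous, rational, piecewise affine field $\hat f_w$ within $\eps_q$ of $f_w$. Failure of $3\eps_q$-consistency with $\hat f_w$ is an open condition on $(x,t_1,t_2)$. It is therefore found by a search over rational triples.

On input $(p,m,j)$, take $q=q(m)$. Run $p$ in parallel with the searches for $\hat f_{w_p}$ and all $|\sigma|\leq j$. Accept if $p$ halts first, and reject if all the searches succeed first. By the first part of the proof, this algorithm always terminates.

Choose $m$ from $\eps$ as in Theorem~\ref{thm:main}. Suppose that every $f\in\mathcal S_d^k$ has an $\eps$-consistent predictor with $|\sigma|\leq j$. If $p$ halts and $|p|\leq m$, then by Proposition~\ref{prop:stable} one of these predictors is $3\eps_q$-consistent with $\hat f_{w_p}$. Its search never succeeds, so the input is accepted. Proposition~\ref{prop:test} again gives $j\geq\BB(m-c)$.
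\end{proof}

\section{CONCLUSIONS}
The two guarantees of a hybrid EBM have very different prices. Absorbing invariance is available at polynomial size in every dimension. Dissipativity preserves universality for globally stable targets, and costs polynomial size in the plane. From dimension five, its worst-case cost is the busy beaver function of the number of bits needed to specify the target to the given accuracy. Deeper networks, other standard activations and richer matrix fields do not reduce this cost, and any computable architecture that forces trajectories to settle pays it in description length.

These statements concern uniform error over a class with no bound on transients. They do not address mean-square error or targets with prescribed decay constants. They do show that a computable rate for stable-by-design identification requires some assumption beyond smoothness and stability. Dimensions three and four remain open, as do the optimal planar exponent and the extension of Theorem~\ref{thm:plane} to multistable targets.

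\end{document}
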